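# Can ANOVA Sub-Kernels Share Quadrature Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

An ANOVA kernel is a sum of low-dimensional sub-kernels, one for each edge of a hypergraph. Dao, De Sa and Ré approximate it by giving each sub-kernel its own quadrature rule. We ask whether the sub-kernels could share frequencies instead. For Gaussian sub-kernels on any $r$-uniform hypergraph with $m$ edges, we show that the optimal number of features for error $\epsilon$ lies between $m(\log\frac1\epsilon)^{r/2}$ and $m(\log\frac1\epsilon/\log\log\frac1\epsilon)^r$, up to constants. The upper bound is tight at bounded degree, and for $r=2$ the lower bound is attained by point–line incidence graphs. The answer changes if the kernel is needed only up to an additive constant. For graphs, the number of features is then governed by a linear program for approximate fractional clique decompositions. At fixed accuracy, one negative weight at frequency zero reduces the cost of the complete graph on $d$ vertices from $\Theta(d^2)$ to $\tilde\Theta(d)$, while the balanced complete bipartite graph still costs $\Theta(d^2)$.

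## 1 Introduction

Explicit feature maps let a kernel machine be trained with linear methods. For a shift-invariant kernel, such a map comes from replacing the Fourier integral of the kernel by a finite sum with nonnegative weights. The frequencies may be drawn at random [2] or chosen by a quadrature rule [1]. Either way, their number sets the cost of the method.

Dao, De Sa and Ré [1] found quadrature to be especially effective for sparse ANOVA kernels. They approximate the $m$ sub-kernels separately and concatenate the results, which takes a number of features linear in $m$.

It is not clear that this many are needed. The Gaussian kernel on $\mathbb R^d$ couples every subset of the variables, yet $O(d)$ random features approximate it to fixed accuracy on a fixed ball [2, 3]. A single dense frequency can therefore serve many interactions. An ANOVA kernel that couples only pairs of variables looks simpler, but concatenation may spend order $d^2$ features on it.

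We study how much can be saved by sharing frequencies. Our results are as follows.

- In Section 4.1, we prove that every uniform hypergraph requires $\Omega(m(\log\frac1\epsilon)^{r/2})$ features, wherever the frequencies are placed. Sharing never improves the dependence on $m$.
- In Section 4.2, we find the exact order of the sample complexity at bounded degree, which is the setting of [1]. We also show that at larger degree, sharing can improve the dependence on $\epsilon$ all the way to our lower bound.
- In Section 5, we allow an additive constant, to which many kernel methods are insensitive. We characterize the resulting sample complexity for every graph, up to factors polynomial in $\log d$ and $1/\epsilon$ and a constant change in accuracy. The saving can be nearly a factor of $d$.

## 2 Related Work

Quadrature features have been developed in several directions since [1]. These include additive Gaussian process models [4], spherical-radial rules [5, 6], and spectral guarantees [7]. For ANOVA structure, Potts and Weidensager [8] draw random frequencies supported on individual terms, and Wagner, Nestler and Stoll [9] apply fast Fourier methods term by term. Lower bounds on feature counts are known in terms of operator spectra [10], for spectral approximation by random Fourier features [11], and for randomized maps for the Gaussian kernel [12]. We know of no earlier bound that determines how the hypergraph affects the best possible quadrature rule.

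The linear program in Section 5 is an approximate, fractional form of the sigma clique partition number, which goes back to a question of Katona and Tarján [13, 14]. Clique covers also give lower bounds on completely positive rank [15]. In our problem a set of vertices is charged for its size, and the sets that help can be far from cliques.

Our proofs borrow several ideas. Lemma 1 uses a randomization in the style of Nikishin's factorization theorem [16]. Lemma 2 plays the role of the Chebyshev–Markov–Stieltjes inequalities [17]. Testing a rule on a squared polynomial that vanishes at its nodes is classical in cubature [18]. Hadamard matrices are used for kernel features in Fastfood [19]. Lemma 3 adapts to random signs the scale-by-scale conditioning argument that Cherapanamjeri and Nelson [20] gave for Gaussian diagonals. The additional difficulty here is that polynomially many overlapping blocks must have small *total* error.

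## 3 ANOVA Kernels and Quadrature

Let $\mathcal S$ be a family of $m$ distinct $r$-element subsets of $[d]$, called edges. We assume that $r\ge2$ and that every vertex lies in an edge, so $d\le rm$. Write $w(U)$ for the number of edges containing $U$, and $\Delta=\max_iw(\{i\})$ for the degree. The Gaussian ANOVA kernel is $k(x-y)$, where
$$k(u)=\sum_{S\in\mathcal S}\prod_{i\in S}e^{-u_i^2/2}=\int\cos(\omega^\top u)\,d\Lambda(\omega),\qquad \Lambda=\sum_{S\in\mathcal S}\gamma_S.$$
Here $\gamma_S$ is the standard Gaussian measure on the coordinate subspace $\mathbb R^S$.

**Definition 1.** A *rule* with $D$ samples is a function $\tilde k(u)=\sum_{l=1}^Da_l\cos(\omega_l^\top u)$ with $a_l\ge0$ and $\omega_l\in\mathbb R^d$. The *sample complexity* $D(\mathcal S,\epsilon)$ is the least $D$ for which some rule satisfies
$$\sup_{\|u\|\le M}|k(u)-\tilde k(u)|\le\epsilon.$$

The associated feature map is $z(x)=(\sqrt{a_l}\,e^{\mathrm i\omega_l^\top x})_l$. As in [1, Section 4], the error is absolute and the kernel is unnormalized. Using complex exponentials in place of cosines, as is done there, changes $D$ by at most a factor of two.

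Throughout, $c$ and $C$ are positive constants that depend only on $r$ and $M$ and may change from line to line. We always assume that $\epsilon\le\epsilon_0(r,M)$ is small enough, and we set
$$L=\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$
Proofs are deferred to the appendices.

## 4 The Sample Complexity of ANOVA Kernels

### 4.1 Dependence on the Size

The proof of Theorem 4 in [1] gives $D(\mathcal S,\epsilon)\le Cm\big(\log\frac\Delta\epsilon/\log\log\frac\Delta\epsilon\big)^r$. Our first result removes the degree from this bound. More importantly, it shows that the factor $m$ is necessary for every hypergraph.

**Theorem 1.** *For every $r$-uniform hypergraph $\mathcal S$ with $m$ edges,*
$$c\,m\big(\log\tfrac1\epsilon\big)^{r/2}\ \le\ D(\mathcal S,\epsilon)\ \le\ C\,mL^r.$$

The lower bound rests on a budget for the weights. They sum to about $k(0)=m$, while coordinate $i$ must be active in frequencies of total weight about $w(\{i\})$. An average frequency therefore has $r$ active coordinates. We show that frequencies with more than $r$ contribute almost nothing to this average unless the rule is very large. So nearly all the weight sits on frequencies that are active on exactly one edge, and a typical edge needs many of these.

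### 4.2 Dependence on the Accuracy

The two sides of Theorem 1 differ in their dependence on $\epsilon$. For sparse models the upper bound is the truth, so concatenation is optimal up to a constant.

**Theorem 2.** *If $\Delta\le\epsilon^{-1/4}$, then $c\,mL^r\le D(\mathcal S,\epsilon)\le C\,mL^r$.*

Does this hold for all hypergraphs? It does not.

**Theorem 3.** *For every $\epsilon\le\epsilon_0$ there is a graph $G$ with at most $\epsilon^{-C}$ vertices such that $D(G,\epsilon)\le C\,m\log\frac1\epsilon$, where $m$ is its number of edges.*

Thus both sides of Theorem 1 are sharp when $r=2$. The graph is the incidence graph of the points and lines of $\mathbb F_p^3$. Most nodes of a product Gauss–Hermite rule have tiny weights. We replace them by frequencies shared across whole planes, and we pay for the extra weight from the node at the origin.

## 5 Rules with an Offset

The weight budget comes from having to match the constant term of $k$. This is often unnecessary: support vector machines with an intercept and kernel PCA are unaffected when a constant is added to the kernel [21].

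**Definition 2.** Let $D^\circ(\mathcal S,\epsilon)$ be the least number of samples in a rule $\tilde k$ for which $\sup_{\|u\|\le M}|k(u)-\tilde k(u)-a_0|\le\epsilon$ for some $a_0\in\mathbb R$.

Equivalently, the weight at frequency zero may be negative. The feature map $z$ is still defined, and $\|z(x)-z(y)\|^2$ is within $4\epsilon$ of the squared kernel distance whenever $\|x-y\|\le M$.

For graphs, the following quantity takes the place of $m$.

**Definition 3.** For a graph $G$ with adjacency matrix $A$, let $\tau_\epsilon(G)$ be the value of
$$\begin{array}{ll}\text{minimize}&\sum_{T\subseteq[d]}x_T|T|\\[3pt] \text{subject to}&\big|\sum_{T\ni i,j}x_T-A_{ij}\big|\le\epsilon\ \text{ for all }i\ne j,\qquad x\ge0.\end{array}$$

**Theorem 4.** *For every graph $G$ on $d$ vertices with no isolated vertex,*
$$c\,\big(d+\tau_{C\epsilon}(G)\big)\ \le\ D^\circ(G,\epsilon)\ \le\ \Big(\frac{\log d}{\epsilon}\Big)^{C}\big(d+\tau_{c\epsilon}(G)\big).$$

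Evaluating the program shows that graphs of comparable density can have very different costs.

**Corollary 1.** *Let $G$ be the complete $s$-partite graph with equal parts, where $2\le s\le d$. For fixed $\epsilon$, we have $D(G,\epsilon)=\Theta(d^2)$, whereas*
$$c\,\frac{d^2}{s}\le D^\circ(G,\epsilon)\le\Big(\frac{\log d}{\epsilon}\Big)^C\frac{d^2}s.$$

The case $s=d$ is the full second-order ANOVA kernel, for which the offset saves a factor $d^{1-o(1)}$. When $s=2$ it saves at most a constant factor.

## 6 Conclusion

With nonnegative weights, each sub-kernel of an ANOVA kernel has to be paid for, and at bounded degree the construction of [1] is optimal in both the size and the accuracy. With one free constant, the cost depends on how well the graph decomposes into large overlapping sets.

Our lower bounds concern Fourier features with nonnegative weights, apart from the offset. They do not cover arbitrary feature maps. Theorems 3 and 4 are proved only for $r=2$. The exponents in those two constructions are large, and we make no claim about their practical performance.

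## References

[1] T. Dao, C. De Sa, C. Ré. Gaussian quadrature for kernel features. NIPS 2017. arXiv:1709.02605.

[2] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.

[3] B. Sriperumbudur, Z. Szabó. Optimal rates for random Fourier features. NIPS 2015.

[4] M. Mutný, A. Krause. Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. NeurIPS 2018.

[5] M. Munkhoeva, Y. Kapushev, E. Burnaev, I. Oseledets. Quadrature-based features for kernel approximation. arXiv:1802.03832.

[6] A. Belhadji, Q. J. Zhu, Y. Marzouk. On the design of scalable, high-precision spherical-radial Fourier features. arXiv:2408.13231.

[7] A. Cloninger, Q. T. Le Gia, H. N. Mhaskar. Spectral bounds for kernel quadrature. arXiv:2609.00553.

[8] D. Potts, L. Weidensager. ANOVA-boosting for random Fourier features. arXiv:2404.03050.

[9] T. Wagner, F. Nestler, M. Stoll. Fast evaluation of additive kernels: feature arrangement, Fourier methods, and kernel derivatives. arXiv:2404.17344.

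[10] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. arXiv:1502.06800.

[11] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. arXiv:1804.09893.

[12] S. Mahabadi, S. Silwal, T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751.

[13] A. Davoodi, R. Javadi, B. Omoomi. Sigma clique covering of graphs. arXiv:1503.02380.

[14] J. Balogh, J. He, R. A. Krueger, T. Nguyen, M. C. Wigal. Clique covers and decompositions of cliques of graphs. arXiv:2412.05522.

[15] H. Fawzi, P. A. Parrilo. Self-scaled bounds for atomic cone ranks: applications to nonnegative rank and cp-rank. arXiv:1404.3240.

[16] E. M. Nikishin. Resonance theorems and superlinear operators. *Russian Math. Surveys* 25, 1970.

[17] G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

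[18] A. H. Stroud. *Approximate Calculation of Multiple Integrals*. Prentice-Hall, 1971.

[19] Q. Le, T. Sarlós, A. Smola. Fastfood: approximating kernel expansions in loglinear time. ICML 2013.

[20] Y. Cherapanamjeri, J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. arXiv:2203.01599.

[21] B. Schölkopf. The kernel trick for distances. NIPS 2000.

[22] H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVM* 3, 1957.

[23] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

## A Shared grid construction

This appendix sets up the construction behind Theorems 3 and 4. Put $\ell=\epsilon^{-1}\log d$. Then $\ell$ is large, $1/\ell\le2\epsilon$, and $d\le e^\ell$. We write $F\approx F'$ if $F-F'$ is within $C\epsilon$ of a constant on the ball $\|u\|\le M$.

**One-dimensional rules.** Let $\nu$ be the $N$-point Gauss–Hermite rule for the standard normal distribution, folded onto $[0,\infty)$ by taking absolute values. We use the following standard facts [17]:

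- It reproduces the even moments of order less than $2N$.
- Its nodes are at most $2\sqrt N$ and are at least $c/\sqrt N$ apart.
- If $N$ is odd, then $\nu(0)\ge1/N$, because the orthonormal Hermite polynomials have modulus at most $1$ at zero.
- Its error on $\cos(\alpha t)$ is at most $t^{2N}N!/(2N)!\le t^{2N}/N!$.

For a graph, let $k_\nu$ be obtained from $k$ by replacing each factor $e^{-u_i^2/2}$ with $\int\cos(\alpha u_i)\,d\nu(\alpha)$. The last fact gives
$$|k(u)-k_\nu(u)|\le dM^{2N}/N!\qquad(\|u\|\le M).\tag{1}$$

**Patterns.** Fix a set $\mathcal A\subset(0,\ell]$ with at most $\ell$ elements. A *pattern* is a vector $\xi\in(\mathcal A\cup\{0\})^d$. For a finite nonnegative measure $x$ on patterns, define
$$F_x(u)=\int\prod_i\cos(\xi_iu_i)\,dx(\xi),\qquad W(x)=\int|\operatorname{supp}\xi|\,dx(\xi).$$
The *load* of a set $U$ is $x(U\subseteq\operatorname{supp}\xi)$. The *one- and two-coordinate masses* are $x(\xi_i=\alpha)$ and $x(\xi_i=\alpha,\ \xi_j=\alpha')$, for $\alpha,\alpha'\in\mathcal A$.

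Let $e_1,e_2,e_3$ denote the elementary symmetric polynomials. Three applications of $\prod_i(1-y_i)=1-\sum_iy_i\prod_{j>i}(1-y_j)$ give
$$\Big|\prod_i(1-y_i)-1+e_1(y)-e_2(y)\Big|\le e_3(y)\qquad(0\le y_i\le2).\tag{2}$$
Taking $y_i=1-\cos(\xi_iu_i)\le\ell^2u_i^2$, we obtain a comparison principle.

> $(\ast)$ If the one- and two-coordinate masses of $x$ and $x'$ differ by at most $C\ell^{-7}$, and all triples have load at most $C\ell^{-7}$ under both, then $F_x\approx F_{x'}$.

Indeed, the terms of orders one, two and three contribute at most $C\ell^{-7}(\ell^3+\ell^6+\ell^6)$.

A pattern with $s$ nonzero entries is an average of $2^s$ cosines, one for each choice of signs. The next result says that a nearly linear number of sign vectors suffices, even when many patterns overlap.

**Proposition 1.** *Suppose that under $x$ every pair has load at most $2$ and every triple has load at most $\ell^{-7}$. Then there is a rule $\tilde k\approx F_x$ with at most $d\ell+\ell^{43}W(x)$ samples and total weight at most $2W(x)$.*

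## B Proofs

### B.1 Proof of Theorem 1

For the lower bounds, we identify a rule with the symmetric measure $\mu=\sum_la_l(\delta_{\omega_l}+\delta_{-\omega_l})/2$. It has $n\le2D$ atoms, and we write $a_\omega$ for the mass of the atom $\omega$. Suppose that the rule has error at most $\epsilon$. If $F(\omega)=\int e^{\mathrm i\omega^\top u}\,d\pi(u)$ for a complex measure $\pi$ on the ball of radius $M$, then
$$\Big|\int F\,d\mu-\int F\,d\Lambda\Big|\le\epsilon\|\pi\|.\tag{3}$$
When $F(0)=0$, this also holds for rules with an offset.

We need two lemmas. The first limits the weight of frequencies that are spread over many coordinates.

**Lemma 1.** *Let $\mu$ have error at most $\epsilon$, with an offset allowed. Let $t\in\{r,r+1\}$, and put $\beta_r=1$ and $\beta_{r+1}=\epsilon$.*

*(a) For any partition $P_1,\dots,P_t$ of $[d]$ and any nonempty set $H$ of atoms,*
$$\sum_{\omega\in H}a_\omega\prod_{j=1}^t\min\Big(1,\frac{\|\omega_{P_j}\|^2}{|H|}\Big)\le C\beta_t.$$

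*(b) Let $0<\kappa\le1$. Suppose that each $\omega\in H$ has a number $s(\omega)\in[1,d]$ such that a uniformly random partition satisfies $\min_j\|\omega_{P_j}\|^2\ge\kappa^2s(\omega)$ with probability at least $c$. Then*
$$\sum_{\omega\in H}a_\omega s(\omega)\le C\beta_t\kappa^{-2t}(d+|H|).$$

*Proof.* For vectors $u_j$ supported on $P_j$, let
$$\Psi(u_1,\dots,u_t)=\int\prod_j(1-\cos\omega^\top u_j)\,d\mu(\omega).$$
The same integral against $\Lambda$ equals $\sum_S\prod_j(1-e^{-\|(u_j)_S\|^2/2})$. For $t=r+1$ this vanishes. For $t=r$, only edges with one vertex in each class contribute, so it is at most $\prod_j\|u_j\|^2$. By (3), $\Psi\le C\beta_t$ whenever all $\|u_j\|\le M/\sqrt t$. Since $1-\cos Ny\le N^2(1-\cos y)$ for integers $N$, it follows that
$$\Psi\le C\beta_t\prod_j(1+\|u_j\|^2)$$
with no restriction on the norms.

Now take $u_j=|H|^{-1/2}\sum_{\omega\in H}g_{\omega j}\,\omega_{P_j}/\|\omega_{P_j}\|$, where the $g_{\omega j}$ are independent standard normals and terms with $\omega_{P_j}=0$ are omitted. The $u_j$ are independent, and $\mathbf E\|u_j\|^2\le1$. For $\omega\in H$, the Gaussian variable $\omega^\top u_j$ has variance at least $\|\omega_{P_j}\|^2/|H|$. Taking expectations proves (a).

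For (b), let $s\le d$ be a power of two. Split the $n_s$ atoms with $s\le s(\omega)<2s$ into at most $1+n_s/s$ groups of size at most $s$. By averaging, each group has a partition that succeeds for a fraction $c$ of its mass. Applying (a) to the successful atoms shows that the group has mass at most $C\beta_t\kappa^{-2t}$. Finally, $\sum_s2s(1+n_s/s)\le4d+2|H|$. ∎

Given $\kappa\le1$, call $B(\omega)=\{i:|\omega_i|\ge\kappa\}$ the *active set* of $\omega$. If $|B|\ge r+1$, then with probability at least $c$ a random partition into $r+1$ classes puts at least $c|B|$ of its elements in each class. This follows from Chebyshev's inequality for large $|B|$, and is immediate for bounded $|B|$. So Lemma 1(b) gives
$$\int_{|B|>r}|B|\,d\mu\le C\epsilon\kappa^{-2r-2}(d+n).\tag{4}$$

The second lemma describes $\mu$ as seen from a single vertex or edge. Put
$$h=\min\Big(1,\frac M{4\sqrt r}\Big),\qquad q(y)=1-\frac{\sin hy}{hy},\qquad Q_U(\omega)=\prod_{i\in U}q(\omega_i),\qquad\rho=\frac{\sqrt L}4.$$
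The function $q$ is Lipschitz, is at most $2$, and is comparable to $\min(1,y^2)$. For $|U|\le r$, the function $Q_U$ is the Fourier transform of a measure of total variation at most $2^r$ on the ball of radius $M/4$.

Suppose that $U\ne\emptyset$ and $w(U)\ge1$. Let $\mu_U$ be the projection of $Q_U\mu/w(U)$ to $\mathbb R^U$. The same operation applied to $\Lambda$ gives $\lambda_U=Q_U\gamma_U$, whose density we also denote by $\lambda_U$. For a function $\phi$ on $\mathbb R^U$, write $\phi_\rho(y)=\rho^{|U|}\phi(\rho y)$.

**Lemma 2.** *(a) If $\phi$ is a Schwartz function whose Fourier transform is supported in the unit ball, then $|\mu_U*\phi_\rho(y)-\lambda_U(y)\int\phi|\le C_\phi/\rho$ for all $y$.*

*(b) For bounded Lipschitz $f$, we have $|\int f\,d\mu_U-\int f\,d\lambda_U|\le C(\|f\|_\infty+\operatorname{Lip}f)/\rho$.*

*Proof.* By (3), the Fourier transforms of $\mu_U$ and $\lambda_U$ differ by at most $2^r\epsilon$ on the ball of radius $M/2$. We first extend the comparison to $\|u\|\le\rho$.

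Let $K$ be the least even integer that is at least $e^2\rho^2$. Put $N=\lceil2K\rho/M\rceil\ge K$ and $z=e^{\mathrm iy^\top u/N}-1$. The segment from $1$ to $1+z$ lies in the unit disc, so Taylor's formula gives
$$\Big|e^{\mathrm iy^\top u}-\sum_{j<K}\binom Njz^j\Big|\le\binom NK|z|^K\le\frac{|y^\top u|^K}{K!}.$$
The functions $z^j$ for $j<K$, and $|z|^K$, are trigonometric polynomials in $y$. Their frequencies have norm at most $M/2$, and their coefficients have absolute sum at most $2^K$. Hence
$$|\hat\mu_U(u)-\hat\lambda_U(u)|\le2^{r+K}\epsilon\sum_{j\le K}\binom Nj+2\int\frac{|y^\top u|^K}{K!}\,d\lambda_U\le C\epsilon(C\rho)^K+C\Big(\frac{e\rho^2}K\Big)^{K/2}.$$
Our choice of $\rho$ ensures $(C\rho)^K\le\epsilon^{-1/2}$, so the right side is at most $Ce^{-\rho^2}$.

Fourier inversion now gives $\|(\mu_U-\lambda_U)*\phi_\rho\|_\infty\le C_\phi\rho^re^{-\rho^2}$. The density $\lambda_U$ is Lipschitz, and (a) follows.

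For (b), choose $\phi$ as in (a) to be an even probability density. The functions $\mu_U*\phi_\rho$ and $\lambda_U*\phi_\rho$ are nonnegative, and their integrals differ by at most $Ce^{-\rho^2}$. The second has mass at most $C/\rho$ outside the ball of radius $\rho$. Together with the uniform bound, this shows that their $L^1$ distance is at most $C/\rho$. To finish, note that $\|f-f*\phi_\rho\|_\infty\le C\operatorname{Lip}f/\rho$. ∎

*Proof of Theorem 1, lower bound.* We may assume that $n\le mL^r$. Set $\kappa=\rho^{-1/(4r+1)}$. Say that an edge $S$ *owns* an atom $\omega$ if $B(\omega)=S$.

*Step 1: almost all the mass is owned.* Let $\chi$ vanish on $|y|\le\kappa$, equal $1$ on $|y|\ge2\kappa$, and be linear in between. Apply Lemma 2(b) with $U=\{i\}$ and $f=\chi/q$, whose supremum and Lipschitz constant are at most $C\kappa^{-4}$. This gives $\mu(i\in B)\ge(1-C\kappa)w(\{i\})$. Summing over $i$,
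$$\int|B|\,d\mu\ge(1-C\kappa)rm.$$
By (4), atoms with $|B|>r$ contribute at most $\kappa m$ to this integral. The total mass of $\mu$ is at most $m+\epsilon$, so
$$(1-C\kappa)rm\le(r-1)(m+\epsilon)+\mu(|B|=r)+\kappa m.$$
If the active set of an atom is an $r$-set that is not an edge, then (3) applied to $Q_B$ bounds its mass by $C\epsilon\kappa^{-2r}$. Such atoms have total mass at most $\kappa m$. Therefore
$$\sum_{S\in\mathcal S}\mu(B=S)\ge(1-C\kappa)m.\tag{5}$$

*Step 2: a typical edge gets little from atoms it does not own.* Let $\mu_S'$ be the part of $\mu_S$ that comes from those atoms. Choose $c_1\le1$ so that $Q_S\ge c_1\kappa^{2r}$ whenever all coordinates in $S$ are active, and put $f=1/\max(Q_S,c_1\kappa^{2r})$. Then $f\ge2^{-r}$ and $fQ_S\le1$, with $fQ_S=1$ on owned atoms. Also $\|f\|_\infty+\operatorname{Lip}f\le C\kappa^{-4r}=C\kappa\rho$. By Lemma 2(b),
$$\mu(B=S)+2^{-r}\|\mu_S'\|\le\int f\,d\mu_S\le1+C\kappa.$$
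Comparing with (5), at least half of the edges satisfy $\|\mu_S'\|\le C\kappa$.

*Step 3: such an edge owns many atoms.* Fix a probability density $\phi$ as in Lemma 2(a). Let $b^2=2\int\|y\|^2\phi$ and $\psi=(1-\|y\|^2/b^2)\phi$. Then Lemma 2(a) applies to $\psi$. Moreover $\int\psi=1/2$, $\psi\le\phi$, and $\psi\le0$ outside the ball of radius $b$.

Let $R^2=r^{-1}\log(1/\kappa)$, so that $R\ge2$ and $\lambda_S\ge c\sqrt\kappa$ on the cube $[1,R]^S$. Suppose that a point $y$ of this cube is farther than $b/\rho$ from the projection of every atom owned by $S$. Then
$$\mu_S'*\phi_\rho(y)\ge\mu_S*\psi_\rho(y)\ge\tfrac12\lambda_S(y)-C/\rho\ge c\sqrt\kappa.$$
The left side has integral at most $C\kappa$, so such points fill less than half of the cube. The rest is covered by balls of radius $b/\rho$ around the owned atoms. Hence $S$ owns at least $c(\rho R)^r$ atoms.

Finally, $(\rho R)^2\ge cL\log L\ge c\log(1/\epsilon)$, and no atom has two owners. ∎

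*Proof of Theorem 1, upper bound.* Richter's theorem [22] states that the integrals of $n$ integrable functions against a finite positive measure can be reproduced by a positive measure with at most $n$ atoms in the same space. We apply it to $\Lambda$ on $\bigcup_S\mathbb R^S$.

For each nonempty $U$ with $w(U)\ge1$, let $R_U$ be the least even integer above $C(L+\log w(U))$. We match the constant function and all functions $P(\omega_U)\prod_{i\in U}\omega_i^2$, where $P$ is a monomial of degree at most $R_U$. The number of atoms in the resulting measure $\mu$ is at most
$$1+\sum_U(R_U+1)^r\le CL^r\sum_Uw(U)\le CmL^r.$$
The function $\tilde k(u)=\int\prod_i\cos(\omega_iu_i)\,d\mu$ is a rule with at most $2^r$ samples per atom.

Expand $\prod_i\cos(\omega_iu_i)=\sum_U(-1)^{|U|}\prod_{i\in U}(1-\cos\omega_iu_i)$. Terms with $w(U)=0$ vanish under both measures. If the $\theta_i$ are independent with density $1-|\theta|$ on $[-1,1]$, then
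$$\prod_{i\in U}(1-\cos\omega_iu_i)=\Big(\prod_{i\in U}\frac{\omega_i^2u_i^2}2\Big)\,\mathbf E\cos\Big(\sum_{i\in U}\theta_i\omega_iu_i\Big).$$
Expand the last cosine to degree $R_U-1$. Both the Taylor polynomial and the usual bound on its remainder are integrated exactly. By Cauchy–Schwarz and the Gaussian moment formula, the error in the term for $U$ is at most
$$Cw(U)\Big(\frac C{R_U}\Big)^{R_U/2}\prod_{i\in U}u_i^2\le\epsilon e^{-M^2}\prod_{i\in U}u_i^2.$$
These errors sum to at most $\epsilon e^{-M^2}\prod_i(1+u_i^2)\le\epsilon$. ∎

### B.2 Proof of Theorem 2

Only the lower bound remains. Assume again that $n\le mL^r$, but now set $\kappa=\epsilon^{1/(4r+4)}$. A set $B$ contains at most $\Delta|B|$ edges, so (4) gives
$$\sum_S\mu(B\supsetneq S)\le C\Delta\sqrt\epsilon\,mL^r\le\kappa^2m/2.$$
Thus at least half of the edges have $\mu(B\supsetneq S)\le\kappa^2$. Fix one of them. We have $Q_S\le C\kappa^2$ wherever $B\not\supseteq S$, and $\int Q_S\,d\mu\le C$ by (3). Hence $\int_{B\ne S}Q_S^2\,d\mu\le C\kappa^2$.

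Suppose that $S$ owns $n_S$ atoms, and let $N\ge2$ be the least integer with $N^r>n_S$. Some function
$$P(\omega)=\sum_{j\in\{0,\dots,N-1\}^S}b_j\,e^{\mathrm ih\,j^\top\omega_S/N},\qquad\sum_j|b_j|^2=1,$$
vanishes at all of these atoms. Since $(\sum_j|b_j|)^2\le N^r$, applying (3) to $|P|^2Q_S^2$ gives
$$\int|P|^2Q_S^2\,d\gamma_S\le CN^r(\kappa^2+\epsilon).\tag{6}$$

We claim that the left side is at least $N^{-CN}$. Its Gram matrix in the coefficients $b_j$ is an $r$-fold tensor power, so it suffices to treat one variable. For $y\in[1,1+1/N]$, the $N$ points $\exp(\mathrm ih(y+j/N)/N)$ with $0\le j<N$ are at least $c/N^2$ apart. Lagrange interpolation at these points gives
$$1\le\sum_j|b_j|\le(CN^2)^{N}\sum_j|P(y+j/N)|.$$
Squaring and integrating over $y$ gives $\int_1^2|P|^2\ge N^{-CN}$. On $[1,2]$, both $q$ and the Gaussian density are bounded below, which proves the claim.

Now (6) forces $N\log N\ge c\log(1/\epsilon)$, so $N\ge cL$ and $n_S\ge(N-1)^r\ge cL^r$. Summing over these edges proves the theorem. ∎

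### B.3 Proof of Proposition 1

We use Talagrand's inequality [23]: if $f$ is convex and $b$-Lipschitz and $\zeta$ is a uniformly random sign vector, then $\mathbf P(|f(\zeta)-a|>t)\le Ce^{-ct^2/b^2}$, where $a$ may be the mean or a median.

We also use a *dyadic splitting*. Round a vector in the unit ball of $\mathbb R^d$ toward zero, so that its entries become multiples of $(d\ell)^{-20}$. This moves it by at most $(d\ell)^{-19}$. Sort the entries by decreasing magnitude and cut them into groups of sizes $1,2,4,\dots$. The rounded vector becomes a sum of at most $\ell$ disjointly supported vectors $v_0,v_1,\dots$ with $\|v_n\|_\infty^2\le2^{-n}$. The pair $(v_0+\dots+v_{n-1},\,v_n)$ takes at most $\exp(C2^n\ell)$ values.

For a sign vector $\sigma$, put $Y_i(z)=\sigma_i\sum_{j\ne i}\sigma_jz_j$. We write $\mathbf E_\Sigma$ for the average over $\sigma$ in a multiset $\Sigma$, and $\mathbf E_\sigma$ for the average over all sign vectors.

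**Lemma 3.** *For $2\le s\le d$, there is a multiset $\Sigma\subseteq\{\pm1\}^s$ of size at most $4s\ell^{26}$ such that $\mathbf E_\Sigma\sigma_i\sigma_j=0$ for $i\ne j$, and*
$$\big|(\mathbf E_\Sigma-\mathbf E_\sigma)(Y_i(z)-y)_+\big|\le\ell^{-11}\|z\|\qquad\text{for all }i,\ z\in\mathbb R^s,\ y\in\mathbb R.$$

*Proof.* Take $s$ columns of a Hadamard matrix of order less than $2s$. Stack $K=\lceil\ell^{26}\rceil$ copies, multiplying each column of each copy by an independent random sign. Let $\Sigma$ be the multiset of rows. Its columns are orthogonal.

Fix $i$ and consider vectors with $z_i=0$, which loses nothing. Let $\mathcal E(z)$ be the supremum over $y$ of the error in the statement. It is positively homogeneous and $2$-Lipschitz.

Let $(u,v)$ be a pair at level $n$ of the dyadic splitting, and condition on all random signs outside the columns in $\operatorname{supp}v$. The variable $X=\mathbf E_\Sigma(Y_i(u+v)-y)_+$ is a convex function of the remaining signs. By orthogonality within each copy, it is $\|v\|_\infty/\sqrt K$-Lipschitz. Its conditional mean is
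$$\bar X=\mathbf E_V\mathbf E_\Sigma\big(Y_i(u)-(y-V)\big)_+,$$
where $V$ is an independent sum of random signs with coefficients $v$. Therefore $\bar X$ is within $\mathcal E(u)$ of $\mathbf E_\sigma(Y_i(u+v)-y)_+$.

With $t=\ell^{-12}/4$, Talagrand's inequality gives $\mathbf P(|X-\bar X|>t)\le C\exp(-c2^n\ell^2)$. As a function of $y$, the difference $X-\bar X$ is $2$-Lipschitz, and it is constant on each side of $[-\sqrt s,\sqrt s]$. Take a union bound over $i$, $n$, $(u,v)$, and a grid of mesh $t/2$ in this interval. With positive probability, $\mathcal E(u+v)\le\mathcal E(u)+2t$ in every case. Summing over the levels gives $\mathcal E(z)\le2t\ell+2(d\ell)^{-19}\le\ell^{-11}$ for unit vectors $z$. ∎

*Proof of Proposition 1.* The zero pattern contributes a constant. Patterns with one nonzero entry, which we call singletons, are single cosines, and there are at most $d\ell$ of them. We keep them exactly. So we may assume that all supports have size at least two, and then $W=W(x)\le2d^2$.

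*Step 1: subsample the patterns.* Put $\delta=\ell^{-7}$ and $\eta=\ell^{-16}$. Draw patterns $\xi_b$ from a Poisson process with intensity $(1-\delta)x/\eta$. Let $T_b$ be their supports, and let $x'$ give each of them mass $\eta$. For any set $E$ of patterns, the Poisson tail bound gives
$$(1-2\delta)x(E)-\delta\le x'(E)\le x(E)+\delta$$
except with probability $2e^{-\ell^2/4}$. By a union bound and Markov's inequality, we can fix an outcome in which this holds for all pair loads, triple loads, and one- and two-coordinate masses, and in which $\sum_b|T_b|\le2W/\eta$.

Add singletons to make up any deficit in the one-coordinate masses. Their total weight is at most $W$. By $(\ast)$, it now suffices to approximate $F_{x'}$. Under $x'$ the total mass is at most $W$ and all pair loads are at most $3$.

*Step 2: choose the signs.* For each $b$, take $\Sigma_b\subseteq\{\pm1\}^{T_b}$ from Lemma 3 and a sign vector $\zeta_b$ to be chosen. Put $z_b(u)=(\zeta_{bj}\xi_{bj}u_j)_{j\in T_b}$. Our rule is
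$$\eta\sum_b\mathbf E_{\Sigma_b}\cos\big(\sigma^\top z_b(u)\big),\tag{7}$$
which has at most $8\ell^{42}W$ samples. Replacing each $\mathbf E_{\Sigma_b}$ by $\mathbf E_\sigma$ gives exactly $F_{x'}$.

The signs $\zeta_b$ prevent any one $u$ from aligning with frequencies in many blocks. Define
$$Z_\theta(u)^2=\sum_b\max_{i\in T_b}\mathbf E_{\Sigma_b}\big(|Y_i(z_b(u))|-\theta\|u_{T_b\setminus i}\|\big)_+^2.$$
We claim that the signs can be chosen so that
$$Z_{\ell^3}(u)\le2\ell^3\|u\|\qquad\text{for all }u.\tag{8}$$

Choose them at random. For fixed $v$, the quantity $Z_{\ell^2}(v)$ is convex in $\zeta$, and it is $\ell\|v\|_\infty$-Lipschitz by orthogonality. By Hoeffding's inequality, each of the at most $e^{C\ell}$ positive parts in its definition is nonzero with probability at most $2e^{-\ell^2/2}$. Its median is therefore zero. For a vector $v_n$ of the dyadic splitting, Talagrand's inequality gives
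$$\mathbf P\big(Z_{\ell^2}(v_n)>\ell^2\big)\le C\exp(-c2^n\ell^2).$$
So we can fix signs for which $Z_{\ell^2}(v_n)\le\ell^2$ for all such vectors.

A splitting has at most $\ell$ pieces with disjoint supports, so the triangle inequality gives $Z_{\ell^3}(\sum_nv_n)\le\sum_nZ_{\ell^2}(v_n)\le\ell^3$. There are at most $2d^2\ell^{16}$ blocks, so $Z_{\ell^3}$ is $3d\ell^{11}$-Lipschitz in $u$, and rounding changes it by at most $1$. Homogeneity now gives (8).

*Step 3: bound the error of one block.* Fix $\|u\|\le M$ and a block $b$. Let $i\in T_b$ maximize $|u_i|$, and put
$$v=\|u_{T_b\setminus i}\|,\qquad t=z_b(u)_i,\qquad Y=Y_i(z_b(u)).$$
Then $\cos(\sigma^\top z_b(u))=\cos(t+Y)$. The first two moments of $Y$ agree under $\mathbf E_{\Sigma_b}$ and $\mathbf E_\sigma$. The error of the block is thus $(\mathbf E_{\Sigma_b}-\mathbf E_\sigma)f(Y)$, where $f(y)$ is $\cos(t+y)$ minus its quadratic Taylor polynomial at $y=0$. We have
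$$f(Y)=\int_0^\infty\big[f''(y)(Y-y)_++f''(-y)(-Y-y)_+\big]\,dy,\qquad|f''(y)|\le\min\big(2,\ |y|(|t|+|y|)\big).$$

On the range $y\le\ell^3v$, we apply Lemma 3 to $\pm z_b(u)$ with its $i$th entry set to zero. This vector has norm at most $\ell v$. The range contributes at most
$$2\cdot\ell^3v\cdot\ell^6v(|u_i|+v)\cdot\ell^{-10}v\le\frac C\ell\sum_{\{j,j'\}\subseteq T_b}u_j^2u_{j'}^2.$$
The last inequality uses the maximality of $|u_i|$, which gives $\sum_{j\in T_b\setminus i}u_j^4\le u_i^2v^2$.

The range $y>\ell^3v$ contributes at most $(\mathbf E_{\Sigma_b}+\mathbf E_\sigma)(|Y|-\ell^3v)_+^2$. By Hoeffding's inequality, the $\mathbf E_\sigma$ term is at most $4\ell^2M^2e^{-\ell^4/2}$.

*Step 4: sum over the blocks.* Using the bound on pair loads and (8), the rule (7) differs from $F_{x'}(u)$ by at most
$$C\ell^{-1}M^4+4\eta\ell^6M^2+Cd^2\ell^2e^{-\ell^4/2}\le C\epsilon.\qquad∎$$

### B.4 Proof of Theorem 3

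It suffices to achieve error $C\epsilon$ and then rescale $\epsilon$. Choose a prime $p\in[\epsilon^{-200},2\epsilon^{-200}]$. Let $G$ join each point of $\mathbb F_p^3$ to the affine lines through it. Then $d\le4p^4$, $m\ge p^5$, and $\ell\le\epsilon^{-2}$. Each line contains $p$ points and lies in $p+1$ planes. Each point lies on $p^2+p+1$ lines and in as many planes.

By (1), there is an odd $N$ comparable to $L$ with $|k-k_\nu|\le\epsilon$. The function $k_\nu$ comes from a pattern measure: for each edge and each pair of nodes $(\alpha,\alpha')$, put mass $\nu(\alpha)\nu(\alpha')$ on the pattern with $\alpha$ at the point and $\alpha'$ at the line.

Let $j=\lceil3\log N\rceil$ and $R^2=2ej$. Call $(\alpha,\alpha')$ *rare* if both are positive and at least one exceeds $R$. Markov's inequality for the $2j$th moment gives $\nu(\alpha>R)\le N^{-3}$, so the rare patterns have total mass at most $2mN^{-3}$.

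We keep exactly all patterns that are neither rare nor zero. By the spacing of the nodes, this takes at most $CmR^2N+dN\le Cm\log(1/\epsilon)$ samples. Since $\nu(0)\ge1/N$, their total weight is at most $m(1-N^{-2})$.

We replace the rare patterns by a measure $x$. Put $\theta=p^{-1/2}\le\ell^{-7}$. For each plane and each rare pair, spread mass $\nu(\alpha)\nu(\alpha')/(\theta(p+1))$ according to the following random pattern. Every line in the plane receives $\alpha'$. Every point in the plane receives $\alpha$ independently with probability $\theta$. All other entries are zero. This measure has three properties.

- On edges, its two-coordinate masses equal those of the rare patterns, since a line lies in $p+1$ planes.
- Every non-edge has load at most $\theta$. Indeed, two points lie in $p+1$ common planes, while two lines, or a line and a point off it, lie in at most one. Every triple contains a non-edge, so triple loads are also at most $\theta$.
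- Its one-coordinate masses are those of the rare patterns multiplied by $1/(\theta p)\le1$ at lines and by $1/(p+1)$ at points.

Make up the one-coordinate deficits with singletons, whose total weight is at most $4mN^{-3}$. By $(\ast)$, the measure $x$ together with these singletons reproduces the rare part up to $\approx$.

There are at most $Cp^3$ planes, so $W(x)\le Cp^{9/2}$. Proposition 1 approximates $F_x$ with at most $d\ell+\ell^{43}W(x)\le m$ samples, of total weight at most $mN^{-3}$.

The weight used so far is at most $m(1-N^{-2}+5N^{-3})\le m$. Give the remainder to frequency zero. The resulting rule has $\tilde k\approx k$ and $\tilde k(0)=k(0)$, so its error is at most $C\epsilon$. ∎

### B.5 Proof of Theorem 4

*Lower bound.* Let $\mu$ be a rule with an offset, with $D$ samples and error at most $\epsilon$. If $D<d$, some $u$ of norm $M$ is orthogonal to all the frequencies, so $\tilde k(u)=\tilde k(0)$. This is impossible, because $k(0)-k(u)\ge1-e^{-M^2/2}>2\epsilon$. Thus $D\ge d$.

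Given $\omega$, form a random set $T$ by including each $i$ independently with probability $p_i=(1-\cos h\omega_i)/2\le\omega_i^2$. Let $\theta=(1-e^{-h^2/2})/2$. Set
$$x_T=\theta^{-2}\int\mathbf P_\omega(T)\,d\mu(\omega)\qquad(|T|\ge2),$$
and $x_T=0$ otherwise. By (3), $|\int p_ip_j\,d\mu-\theta^2A_{ij}|\le\epsilon$. So $x$ is feasible for $\tau_{C\epsilon}$, and its cost is at most
$$\theta^{-2}\sum_\omega a_\omega\min\big(e_1(p),\,2e_2(p)\big).$$

Write $p(P)=\sum_{i\in P}p_i\le\|\omega_P\|^2$. For an atom with $e_1(p)<8$, averaging gives a bipartition with $p(P_1)p(P_2)\ge e_2(p)/2$. Lemma 1(a) with $H=\{\omega\}$ then gives $a_\omega e_2(p)\le C$.

For an atom with $e_1(p)\ge8$, Chebyshev's inequality shows that a random bipartition has $\min_jp(P_j)\ge e_1(p)/4$ with probability at least $1/2$. Lemma 1(b) bounds the sum of $a_\omega e_1(p)$ over these atoms by $C(d+D)$. Altogether, $d+\tau_{C\epsilon}(G)\le CD$.

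*Upper bound.* Take an optimal solution for $\tau=\tau_\epsilon(G)$ and divide it by $1+\epsilon$. Call $\sum_{T\supseteq U}x_T$ the load of $U$. Pair loads are now at most $1$ and within $2\epsilon$ of $A_{ij}$. Put $\theta=\ell^{-7}$, and modify each set $T$ in two stages.

1. While the current set has a vertex with fewer than $1/\theta$ neighbors in it, delete that vertex. Each edge lost in this way becomes a two-element set of weight $x_T$.
2. Replace the remaining set by a random subset that keeps each vertex independently with probability $\theta$, with total weight $x_T/\theta^2$.

Edge loads are unchanged, and other pair loads do not increase. Triple loads become at most $\theta$, and the cost becomes at most $3\tau/\theta$.

A vertex $i$ that survives the first stage in $T$ receives load $x_T/\theta$ from the second. This is at most $x_T$ times its number of surviving neighbors. So the total load of $i$ is at most the sum of the loads of its edges, which is at most its degree. We may therefore add one-element sets to make every vertex load equal to the degree.

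Choose $N\le C\log(d/\epsilon)\le\ell$ so that the right side of (1) is at most $\epsilon$. Label the vertices of each set independently according to $\nu$. With $g(t)=\int(1-\cos\alpha t)\,d\nu\le t^2/2$, the resulting pattern measure gives the function
$$\sum_Tx_T\prod_{i\in T}\big(1-g(u_i)\big).$$
Expand this by (2) and compare it with $k_\nu$. The first-order terms agree, the second-order terms differ by at most $C\epsilon$, and the remainder is at most $C\theta$. So this function is $\approx k$.

Keep the added singletons exactly, and apply Proposition 1 to the rest. This gives a rule $\tilde k\approx k$ with at most $2d\ell+3\ell^{50}\tau$ samples. Rescaling $\epsilon$ completes the proof. ∎

*Proof of Corollary 1.* Since $m\ge d^2/4$, the statement about $D$ follows from Theorem 1.

Spreading weight $(d/s)^2$ uniformly over the sets with one vertex in each part shows that $\tau_0\le d^2/s$. Conversely, let $x$ be feasible for $\tau_\epsilon$. The edge constraints give $\sum_Tx_T|T|^2\ge(1-\epsilon)d^2/2$. A set $T$ contains at least $(|T|^2/s-|T|)/2$ non-edges, and $G$ has at most $d^2/(2s)$ non-edges. Hence
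$$\sum_Tx_T|T|\ge\frac1s\sum_Tx_T|T|^2-\frac{\epsilon d^2}s\ge\frac{(1-3\epsilon)d^2}{2s}.$$
Theorem 4 now gives both bounds on $D^\circ$. ∎
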